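# Consistent Inference via Commuting Reductions in Capability Type Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

This work revisits the main theorem of Jin, Hong, Arthaud, Orzech, and Rinard (2023), which says that teammates of unequal computational capability keep consistent beliefs about one another without communicating. We prove it from one identity: updating a belief commutes with reducing it to a weaker type. The proof makes no comparison of optimal values or optimal actions, and it applies unchanged to arbitrary typed policies and partially ordered capabilities. We also give a short proof of the companion theorem for adversarial noise, with a smaller constant. Finally, we show that the companion theorem for stochastic noise is false at its stated temperature, and we recover its rate at a higher temperature.

## 1 Introduction

In ad hoc teamwork, agents must cooperate with partners they have not met before (Mirsky et al., 2022). When the partners differ in computational power, a strong agent can simulate a weak one, but the weak agent cannot do the reverse. The team therefore has no full Bayesian posterior that every member can compute.

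Jin et al. (2023) address this problem with *capability type structures*, in which a strong agent recovers a weaker agent's belief by erasing part of its own. Their main theorem (Theorem 4.2) states that this property survives a belief update. Their proof, the only one we know of, follows two observers through the update. It shows in turn that they compute the same optimal value, the same set of optimal actions, and the same new belief.

We instead treat the update as a single map $U$, and check that $U$ commutes with erasure. The original proof is already elementary, and both proofs use the fact that a type's policy ignores beliefs about stronger types. Ours needs no other property of the policy, so the comparisons of values and action sets disappear. It also identifies each player's belief as a truncation of one public belief, from which Bayesian correctness follows directly.

We then treat the two noisy versions of the theorem. For adversarial noise, one covariance bound replaces the original chain of total variation estimates. For stochastic noise, we give a counterexample to the original statement and prove a modified one. The results in Section 4 are numbered as in Jin et al. (2023), and our proofs use none of that paper's results.

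## 2 Related Work

The model and the update rules are due to Jin et al. (2023), who extend the public agent method of Nayyar et al. (2013). More recently, Tisnikar et al. (2026) infer a partner's capabilities from joint trajectories. Their setting has a single inferring agent, so agreement between observers does not arise.

Truncated beliefs also appear in the cognitive hierarchy model of Camerer et al. (2004), where each level of reasoning knows the distribution of lower levels. Lin (2022) and Lin and Palfrey (2024) extend that model to sequential games, with posteriors that are nested across levels and factor across players. These are close analogues of Equation (4) and Theorem 4.3. In our setting, players also reason about teammates of their own type.

Our techniques are borrowed from other fields. Compatibility with truncation is the usual definition of a causal operator (Desoer and Vidyasagar, 1975), with capability here taking the place of time. The same idea underlies unwinding proofs of noninterference (Goguen and Meseguer, 1984; Rushby, 1992). For the noisy results we keep the outline of Jin et al., namely a perturbation lemma, an induction, and a union bound. The softmax estimate in our lemma is standard; see Gao and Pavel (2017) and Cohen and Fausti (2023) for related bounds. Our counterexample uses noise amplification near an unstable equilibrium, a mechanism familiar from stochastic approximation (Pemantle, 1990).

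## 3 Background and Setting

There are $N\ge2$ players and a finite set of actions. Player $k$ has a private **capability type** $c_k$ from a totally ordered set $\mathcal C$. At time $t$, everyone sees the state $s(t)$, the acting player $i(t)$, and the chosen action $a(t)$. The law of the reward, the next state, and the next actor depends only on $s(t)$ and $a(t)$. We drop $t$ when discussing a single step.

### 3.1 Beliefs and Reductions

A **belief table** $B$ has a row for each player and a column for each type. The entry $B_m[c]$ scores the hypothesis that player $m$ has type $c$. Player $k$ holds a table $B^k(t)$.

The **reduction** $B{\downarrow_b}$ keeps the columns $c\le b$ and sets the others to zero. The **intervention** $B_{[i=c]}$ overwrites row $i$ with a fixed vector encoding "player $i$ has type $c$". The choice of encoding will not matter.

### 3.2 Typed Policies

Each type $c$ has a public function $Q^c$, which only players of type at least $c$ can evaluate. An actor $i$ of type $c$ who holds the table $B$ chooses uniformly among the maximizers of

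$$a'\mapsto Q^c\big(s,\;B_{[i=c]}{\downarrow_c},\;a'\big). \tag{1}$$

We write $\pi^c(a\mid B)$ for the probability of choosing $a$.

## 4 Consistency of Capability-Aware Inference

**Definition 4.1.** A family of tables $(\beta^c)_{c\in\mathcal C}$ is a **capability type structure** if $\beta^c{\downarrow_b}=\beta^b$ whenever $b\le c$. The players' beliefs form a capability type structure if there is such a family with $B^k=\beta^{c_k}$ for every $k$.

This is the definition of Jin et al., applied to all rows at once. Taking $b=c$ shows that $\beta^c$ vanishes outside the columns up to $c$.

### 4.1 Inference Without Noise

Player $k$ starts with ones in the columns $c\le c_k$ and zeros elsewhere. When player $i$ plays $a$, player $k$ multiplies $B^k_i[c]$ by $\pi^c(a\mid B^k)$ for each $c\le c_k$. The remaining columns are zero, so multiplying them too would change nothing. Every player's update is therefore given by the same map:

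$$(UB)_i[c]=B_i[c]\,\pi^c(a\mid B),\qquad (UB)_m=B_m\quad(m\ne i). \tag{2}$$

The main theorem is the following.

**Theorem 4.2 (Consistency).** *If the players' beliefs form a capability type structure at time $t$, then they form one at time $t+1$.*

The proof, given in the Appendix, consists of checking that every table $B$ and type $b$ satisfy

$$(UB){\downarrow_b}=U(B{\downarrow_b}). \tag{3}$$

This identity also describes the beliefs explicitly. Let $B^*(t)$ be the table of a fictitious public agent who starts with all ones and applies $U$ at each step. Since $B^k(0)=B^*(0){\downarrow_{c_k}}$, Equation (3) gives

$$B^k(t)=B^*(t){\downarrow_{c_k}}\qquad\text{for all }k\text{ and }t. \tag{4}$$

Jin et al. phrase Theorem 4.2 for the beliefs about a player $j$, and their proof assumes the hypothesis for all $j$, as we do. Along an actual run, Equation (4) gives the conclusion for each $j$ without any hypothesis.

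We next show that the beliefs are Bayesian. Here $\mathcal C$ is finite, and the types are uniform and independent of each other and of the initial state and actor. This is the prior encoded by the all-ones table, and it is implicit in the original argument. Let $H(t)$ be the public history before the action at time $t$.

**Theorem 4.3 (Correctness).** *Let $B=B^*(t){\downarrow_c}$ be the table of type $c$ at time $t$. Fix a player $j$, and put $Z=\sum_{c'\le c}B_j[c']$. If $Z>0$, then*

$$B_j[c']/Z=P\big(c_j=c'\mid c_j\le c,\;H(t)\big)\qquad\text{for all }c'\le c.$$

*If $Z=0$, then $P(c_j\le c\mid H(t))=0$.*

### 4.2 Inference With Noise

From here on, $\mathcal C$ is finite. Nothing in the rest of the paper is needed for Theorems 4.2 and 4.3.

#### 4.2.1 Noise Model

An assignment $C\in\mathcal C^N$ is **feasible** for player $k$ if all its entries are at most $c_k$. For each such $C$, player $k$ has a private value function $V^C_k$, evaluated on a noisy view $s'_k$ of the next state. With discount factor $\gamma\in(0,1)$, this gives at each step the estimates

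$$q^k(C,a)=\mathbb E_{r,s'}\big[r+\gamma V_k^C(s'_k)\mid a\big].$$

For all players, actions, and feasible assignments, we assume

$$|q^j(C,a)-q^k(C,a)|\le\epsilon, \tag{5}$$

$$|q^k(C,a)-q^k(C',a)|\le1. \tag{6}$$

Condition (5) follows from the assumption of Jin et al. that two players' values differ by at most $\epsilon$. Condition (6) is a normalization, which they use tacitly when they bound a difference of values by a total variation distance. The remark at the end of the Appendix shows that it cannot be dropped.

#### 4.2.2 Tempered Updates

Tables now start at zero and accumulate losses. Fix a temperature $T(t)$. For the actor $i$ and a type $c$, define a distribution on the assignments with $C_i=c$ and all entries at most $c$ by

$$\phi^c_B(C)\propto\exp\Big(-\frac1{T(t)}\sum_{m\ne i}B_m[C_m]\Big).$$

At $t=0$ this distribution is uniform. The **loss** of the observed action $a$ is

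$$\ell_c(B,q)=\max_{a'}\;\mathbb E_{C\sim\phi^c_B}\big[q(C,a')-q(C,a)\big]. \tag{7}$$

The actor chooses $a$ to maximize its own estimate, averaged over $\phi^{c_i}_{B^i}$. Each player $k$ then adds $\ell_c(B^k,q^k)$ to $B^k_i[c]$ for every $c\le c_k$. (The loss printed by Jin et al. intervenes on the observer's row. We read this as the actor's row, as in their exact update.)

We measure the disagreement between players $j$ and $k$ by

$$\Delta_{jk}(t)=\max_m\;\max_{c\le\min(c_j,c_k)}\big|B^j_m(t)[c]-B^k_m(t)[c]\big|.$$

#### 4.2.3 Adversarial Noise

**Theorem 4.4 (Consistency, adversarial noise).** *Let $T(t)=6Nt$. Then $\Delta_{jk}(t)\le\frac{12}5\epsilon t$ for all $j$, $k$, and $t\ge0$.*

The original bound, at the same temperature, is $3\epsilon t$.

#### 4.2.4 Stochastic Noise

Suppose now that every evaluation carries fresh i.i.d. noise. We use only the following consequence. Given everything up to and including $a(t)$, the estimates used by any two players in that step's update have the same law on their common feasible assignments.

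**Theorem 4.5 (Consistency, stochastic noise, linear temperature).** *Let $T(t)=6Nt$, $\delta\in(0,1)$, and $d=72N^2\ln(3N^3|\mathcal C|/\delta)$. With probability at least $1-\delta$,*

$$\Delta_{jk}(t)\le\frac{\sqrt d\,\epsilon}{2N}\,t^{2/3}\qquad\text{for all }j,\ k,\text{ and }t\ge0. \tag{8}$$

Jin et al. claim (8), with a similar $d$, at the more informative temperature $T(t)=\sqrt d\,t^{2/3}$. Theorem 4.5 does not establish that claim, and the next section refutes it. Their argument applies Hoeffding's inequality to the losses, but each loss depends on the earlier ones through the beliefs.

## 5 A Toy Environment

The **Echo** task has types $\{1,2\}$ and four players. Players 1 and 2 have type 1 and act alternately. Players 3 and 4 have type 2 and only watch. There are two actions, $X$ and $Y$, and the state records the last action and whose turn it is. Rewards are zero and $\gamma=1/2$.

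The framework takes the value functions as given, and we choose them as follows. Put $\sigma(C)=1$ if $C_1\ne C_2$, and $\sigma(C)=-1$ otherwise. For $0<\epsilon\le1/16$, the states reached by the two actions have values

$$V^C(X)=\tfrac12,\qquad V^C(Y)=\tfrac12+\epsilon+\tfrac14\sigma(C).$$

Each evaluation is perturbed by an independent uniform variable on $[-\epsilon/2,\epsilon/2]$. All values then lie in $[0,1]$, two players' values differ by at most $\epsilon$, and (5) and (6) hold.

**Theorem 5.1 (Divergence at low temperature).** *Let $T(t)$, $t\ge1$, be positive, nondecreasing, and unbounded, with $T(t)=o(t/\ln t)$. For every $K>0$ and $p<1$, there are $\epsilon>0$ and $n\ge1$ such that the Echo task has $\Delta_{34}(n)>K\epsilon n$ with probability greater than $p$.*

Take $T(t)=\sqrt d\,t^{2/3}$, $K=\sqrt d/8$, and $p=\delta$. Then (8) fails with probability greater than $\delta$. This applies to every $d$ that depends only on $\delta$, $N$, and $|\mathcal C|$, including the original choice.

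## 6 Conclusion

Capability type structures stay consistent because the belief update commutes with reduction. This identity proves the main theorem of Jin et al. in full, and shows that each player holds the part of the public belief that it can compute. Under noise, a linear temperature keeps the beliefs close. The Echo task shows that this temperature cannot in general be lowered by much more than a logarithmic factor.

## A Deferred Proofs

**Proof of Theorem 4.2.** The map $U$ multiplies each entry in column $c$ by a factor that, by (1), depends only on the columns up to $c$. So erasing the columns $c\not\le b$ before applying $U$ does not affect the result in the columns $c\le b$, and the erased entries stay zero. This is (3). Hence, if $(\beta^c)$ is a capability type structure, so is $(U\beta^c)$:

$$(U\beta^c){\downarrow_b}=U(\beta^c{\downarrow_b})=U\beta^b\qquad(b\le c).\qquad\blacksquare$$

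The same proof works for any partial order on $\mathcal C$, and for any policies $\pi^c$ that read only the columns up to $c$.

**Proof of Theorem 4.3.** By (1) and (4), an actor $i$ of type $c$ plays $a$ with probability $\pi^c(a\mid B^*)$. This is the factor by which $B^*_i[c]$ is multiplied at that step. The prior, rewards, and transitions contribute factors that do not depend on the assignment $C$. Bayes' rule therefore gives

$$P(C\mid H(t))\propto\prod_m B^*_m(t)[C_m].$$

The posterior of $c_j$ is thus proportional to row $j$ of $B^*(t)$. Both claims follow by restricting this row to the types at most $c$. $\blacksquare$

The two noisy consistency results share one lemma.

**Lemma A.1.** *Let $j$ and $k$ be players, and let $c\le\min(c_j,c_k)$. At time $t$,*

$$\text{(a)}\quad|\ell_c(B^j,q^j)-\ell_c(B^j,q^k)|\le2\epsilon,$$

$$\text{(b)}\quad|\ell_c(B^j,q^k)-\ell_c(B^k,q^k)|\le N\Delta_{jk}(t)/T(t).$$

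*At $t=0$ the right side of (b) is read as zero.*

**Proof.** It suffices to bound the change in the expectation in (7) for each fixed $a'$. Part (a) then follows from (5).

For (b), the tables agree at $t=0$, so let $t\ge1$. Put

$$f(C)=q^k(C,a')-q^k(C,a),\qquad g(C)=\frac1{T(t)}\sum_{m\ne i}\big(B^j_m[C_m]-B^k_m[C_m]\big).$$

The distributions $\phi_u\propto\phi^c_{B^j}\,e^{ug}$, for $0\le u\le1$, run from $\phi^c_{B^j}$ to $\phi^c_{B^k}$. By (6), the values of $f$ lie in an interval of length 2, so its variance is at most 1. Differentiating and applying Cauchy–Schwarz,

$$\Big|\frac{\partial}{\partial u}\mathbb E_{\phi_u}f\Big|=|\operatorname{Cov}_{\phi_u}(f,g)|\le\max|g|\le N\Delta_{jk}(t)/T(t).$$

Integrating over $u$ proves (b). $\blacksquare$

**Proof of Theorem 4.4.** We have $\Delta_{jk}(0)=0$. If $\Delta_{jk}(t)\le\frac{12}5\epsilon t$, then by Lemma A.1 the two players' losses at time $t$ differ by at most $2\epsilon+\frac25\epsilon=\frac{12}5\epsilon$. Hence the bound holds at time $t+1$. $\blacksquare$

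**Proof of Theorem 4.5.** Theorem 4.4 covers $\epsilon=0$, so let $\epsilon>0$. Put $\kappa=\sqrt d\,\epsilon/(3N)$ and $D=d/(72N^2)\ge\ln24>3$. For players $j<k$, a row $m$, and a type $c\le\min(c_j,c_k)$, define

$$M(t)=\sum_{\tau<t:\;i(\tau)=m}\big[\ell_c(B^j,q^j)-\ell_c(B^j,q^k)\big],$$

with each summand evaluated at time $\tau$. Given everything up to and including $a(\tau)$, the table $B^j$ is fixed and $q^j,q^k$ have the same law. So $M$ is a martingale, and its increments are at most $2\epsilon$ in absolute value by Lemma A.1(a).

Azuma's inequality (1967) states that a martingale starting at zero, with increments at most $h$ in absolute value, satisfies $P(|M(t)|\ge y)\le2e^{-y^2/(2th^2)}$. Therefore

$$P\big(\exists t\ge1:|M(t)|\ge\kappa t^{2/3}\big)\le2\sum_{t\ge1}e^{-Dt^{1/3}}\le2e^{-D}\Big(1+\frac3D+\frac6{D^2}+\frac6{D^3}\Big)\le6e^{-D},$$

where the terms with $t\ge2$ are bounded by the integral over $[1,\infty)$. There are at most $N^3|\mathcal C|/2$ such martingales. With probability at least $1-\delta$, all of them therefore satisfy $|M(t)|\le\kappa t^{2/3}$ for every $t$.

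On this event we prove $\Delta_{jk}(t)\le\frac32\kappa t^{2/3}$, which is (8). It holds at $t=0$. If it holds at all times before $t$, then Lemma A.1(b) gives

$$\Delta_{jk}(t)\le\kappa t^{2/3}+\sum_{\tau=1}^{t-1}\frac{\Delta_{jk}(\tau)}{6\tau}\le\kappa t^{2/3}+\frac\kappa4\sum_{\tau=1}^{t-1}\tau^{-1/3}\le\frac{11}8\kappa t^{2/3}.\qquad\blacksquare$$

**Proof of Theorem 5.1.** We derive a recursion for one watcher's table, and then show that it amplifies the noise of the first step.

Every estimate satisfies

$$q(C,Y)-q(C,X)=\tfrac18\sigma(C)+\tfrac12z_C,$$

where $z_C\in[0,2\epsilon]$ is $\epsilon$ plus the difference of two noise variables. For $C=(1,1,1,1)$ this gap is negative. So the actors always play $X$, and column 1 of every table stays zero. Rows 3 and 4 also stay zero.

Fix a watcher. Let $x_t$ be its column 2 entry, at time $t$, for the player who acted at time $t-1$, and set $x_{-1}=x_0=0$. Its entry for the current actor is then $x_{t-1}$. Put $h_t=\tanh\big(x_t/(2T(t))\big)$, with $h_0=0$. Under $\phi^2_B$, the waiting actor has type 1 with probability $(1+h_t)/2$, and this is the event $\sigma(C)=1$. The pair $(C_3,C_4)$ is uniform and independent of this event.

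Let $z^\pm$ be the average of $z_C$ over the four assignments in the support with $\sigma(C)=\pm1$. The expected gap is $\eta_t+\theta_th_t$, where

$$\eta_t=\frac{z^++z^-}4\in[0,\epsilon],\qquad\theta_t=\frac18+\frac{z^+-z^-}4\in\Big[\frac1{16},\frac14\Big].$$

Since $x_t\ge0$, the expected gap is nonnegative and so equals the loss. Thus

$$x_{t+1}=x_{t-1}+\eta_t+\theta_th_t. \tag{9}$$

The pairs $(\eta_t,\theta_t)$ are independent across times and watchers. The variable $\eta_0$ has density at most $16/\epsilon$, because it is a sum of independent terms, one of which is uniform on an interval of length $\epsilon/16$.

Take $n\ge2$ large enough that $\alpha=1/(64T(n))\le1$. For $t\ge1$, Equation (9) gives $x_{t+1}\le x_{t-1}+\epsilon+x_t/(8T(t))$. So $x_1,\dots,x_n$ are at most $\epsilon$ times a constant depending only on $T$ and $n$. Choose $\epsilon$ so small that $x_t\le T(t)$ for $1\le t\le n$, whatever the noise.

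Now condition on all noise except that of player 3 at time 0, and put $g_t=\partial x_t/\partial\eta_0$ for this player. Then $g_0=0$ and $g_1=1$. Since $\tanh'\ge1/2$ on $[0,1/2]$, differentiating (9) gives

$$g_{t+1}\ge g_{t-1}+\alpha g_t\ge0\qquad(1\le t<n).$$

The number $\lambda=1+\alpha/2$ satisfies $\lambda^2\le1+\alpha\lambda$. Induction from $g_1=1$ and $g_2\ge\alpha$ therefore gives $g_n\ge G:=\alpha\lambda^{n-2}$ for every $\eta_0\in[0,\epsilon]$.

Player 4's table is fixed by the conditioning. The event $\Delta_{34}(n)\le K\epsilon n$ thus confines $\eta_0$ to an interval of length at most $2K\epsilon n/G$, and so

$$P\big(\Delta_{34}(n)\le K\epsilon n\big)\le32Kn/G.$$

This bound does not depend on $\epsilon$. We have $\ln G\ge\ln\alpha+(n-2)\alpha/4$, and $n\alpha/\ln n\to\infty$ by the assumption on $T$. Hence the bound tends to zero. Choosing first $n$ and then $\epsilon$ completes the proof. $\blacksquare$

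**Remark (The normalization).** If (6) holds with $L$ in place of 1, then Lemma A.1(b) gains a factor $L$, and Theorems 4.4 and 4.5 hold with $T(t)=6NLt$.

Without this rescaling, even the original bound $3\epsilon t$ can fail. Modify the Echo task so that $\gamma=0.999$, $V^C(X)=500$, and $V^C(Y)=500+400\sigma(C)$. These values lie in $[0,1/(1-\gamma)]$. Let the only noise be that player 4 overestimates every $V^C(Y)$ by $\epsilon$. With $T(t)=24t$, player 3's table stays zero, while player 4 has $x_1=\gamma\epsilon$ and

$$x_2=\gamma\epsilon+400\gamma\tanh(\gamma\epsilon/48).$$

For small $\epsilon$ this exceeds $9\epsilon$, whereas the bound at $t=2$ is $6\epsilon$.
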